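# Unlimited Sampling with Uncalibrated Folds: A Two-Thirds Law and Its Cost in Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier–Prony method of Bhandari, Krahmer and Poskitt recovers a periodic bandlimited signal from folded samples without knowing the fold heights. Its guarantee needs an oversampling factor proportional to the dynamic range $\rho$. We determine the rate that is actually needed. We assume that folds are instantaneous, that the input moves by a fixed fraction of the converter range between folds, and that the heights carry random errors with a bounded density. For periodic signals with frequencies between $Q$ and $P\ge 2Q$, the oversampling needed to recover every signal almost surely from noiseless samples is of order
$$\min\{\rho^{2/3},(\rho P/Q)^{1/2}\}.$$
Below this order no decoder can do so, however small the errors are. Above it, for a fixed relative error level and large $\rho$, a polynomial-time algorithm succeeds with high probability without knowing the threshold or the number, times or heights of the folds. We also study bounded noise when the folded sampling intervals are flagged. For lowpass signals at rates between $\rho^{2/3}$ and $\rho$, away from both ends, we find the sharp exponential growth of the optimal noise gain. For a fixed band ratio the gain is polynomial already at the rate $\sqrt\rho$.

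## Frequently Used Symbols

| Symbol | Definition |
|---|---|
| $\lambda$, $h$ | Output range, and least input excursion between folds |
| $A$, $\rho=A/\lambda$ | Amplitude bound, and dynamic range |
| $Q$, $P$ | Lowest and highest frequency |
| $K$, $T=2\pi/K$ | Number of sampling intervals, and sampling step |
| $L=K/(2P)$ | Oversampling factor |
| $L_\star$ | $\min\{\rho^{2/3},(\rho P/Q)^{1/2}\}$ |
| $\gamma[k]$, $y[k]$, $b[k]$ | True samples, folded samples, and fold flags |
| $\Delta^N$ | Forward difference of order $N$ |

## I. Introduction

Unlimited sampling [1] avoids saturation by folding a signal into the range $[-\lambda,\lambda]$ before it is sampled. The folds can be undone in two ways.

- If all folds have height exactly $2\lambda$, one can use modular arithmetic. A constant oversampling factor then suffices at every amplitude [1].
- Real circuits produce folds of the wrong height and at the wrong time. Bhandari, Krahmer and Poskitt [2] observed this in their prototype and proposed to treat every fold height as unknown.

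This paper determines the sampling rate required by the second approach.

### A. Overview of Fourier–Prony Recovery

**Theorem 1** (Fourier domain reconstruction [2]). *A trigonometric polynomial of degree $P$ that undergoes at most $M$ folds of arbitrary heights can be recovered, up to a constant, from $2(P+M+1)$ uniform folded samples spanning a period.*

Taking differences turns the folds into spikes, and Prony's method finds the spikes from the out-of-band Fourier coefficients.

**How does this rate depend on the amplitude?** The tone $A\cos Pt$ forces $M\ge 2P(\rho-1)$ folds. Theorem 1 therefore asks for oversampling of order $\rho$. Once the folds outnumber the samples, the spikes are no longer sparse and the argument gives nothing.

### B. Related Work

For exact folds, identifiability and stability are studied in [3]–[5], and higher-order differences give rates sublinear in $\rho$ [1], [6]. These arguments use the fixed fold height. The hysteresis models of [7], [8] allow transients but also keep a fixed height. General non-linearities can be inverted for decaying signals on the whole line [9], where infinitely many samples are unfolded. A periodic signal has no such tail.

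Converters that report a fold flag appear in [10]–[12]. The sufficient rates in [10] and [12] are linear in $\rho$; see also the comparison in [6]. To our knowledge, no sublinear guarantee has been published for periodic signals with arbitrary fold heights.

Several of our tools are classical. Removing spikes from bandlimited data by Prony's method goes back to Wolf [13]. Recovery from the undamaged samples is the principle of declipping [14]. Lemma 2 combines the orthogonality proof of the Sturm–Hurwitz theorem (see [15]) with an $L^1$ concentration argument in the style of Donoho and Logan [16]. Lemma 7 is a Jensen-type argument, and the bounds it gives are discrete relatives of the Logvinenko–Sereda estimates in [17].

### C. Motivation and Contributions

We address three issues left open in [2].

1. **Many Folds.** Is the number of spikes that Prony's method can resolve a limit of the method or of the data?
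2. **Unknown Fold Count.** The algorithm takes $M$ as an input.
3. **Noise.** The guarantee covers only exact samples.

**Contributions.** We use the model of Section II, in which folds are separated by a minimum input excursion. Let
$$L_\star=\min\{\rho^{2/3},(\rho P/Q)^{1/2}\}.$$
For lowpass signals with $P\ge\rho^{1/3}$ this is $\rho^{2/3}$. For a fixed ratio $P/Q$ it is of order $\sqrt\rho$.

1. If the fold heights have random jitter, oversampling $CL_\star$ gives exact recovery almost surely, with no side information. For fixed relative jitter and large $\rho$, a polynomial-time algorithm attains this order with high probability (Theorem 2). At this rate there can be order $\rho^{1/3}$ or more folds per sample.
2. At oversampling $cL_\star$ or less, exact recovery fails almost everywhere on an open set of signals. This holds for every jittered converter and every decoder, even one that is given flags (Theorem 3).
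3. With flags, the optimal noise gain for lowpass signals is $\exp((2+o(1))X\log X)$, where $X=2A/(hL)$, provided $P\ge\rho^{1/3}$ and $\rho^{2/3}\ll L\le\rho/\log\rho$. For a fixed band ratio it is polynomial in $L$ once $L\ge C\sqrt\rho$ (Theorem 4).

For exact recovery, an arbitrarily small amount of jitter thus changes the required oversampling from a constant to a power of $\rho$.

**Notation.** We write $\|\cdot\|$ for the supremum norm and $|E|$ for Lebesgue measure. The oscillation of a function is its maximum minus its minimum. Positive constants $c,C$ may change from line to line and depend only on $h/\lambda$ and their subscripts. For entire functions of exponential type $\Omega$ we use Bernstein's inequalities $\|f'\|\le\Omega\|f\|$ and $\|f'\|_1\le\Omega\|f\|_1$, and the bound $|f(\zeta)|\le\|f\|e^{\Omega|\operatorname{Im}\zeta|}$ [18].

## II. Reconstruction Below the Folding Rate

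**Signal Model.** Fix integers $1\le Q\le P/2$. Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies $Q\le|p|\le P$. Its dimension is at least $P+2$. The case $Q=1$ is the model of [2] with the unrecoverable constant removed. The inputs form the set
$$\mathcal G=\{g\in\mathcal T:\|g\|\le A\},\qquad \rho=A/\lambda\ge1.$$
We sample at $t_k=kT$, $0\le k\le K$, and put $\gamma[k]=g(t_k)$. Note that $PT=\pi/L$.

**Uncalibrated Folding.** A *record* of $g$ consists of folding instants $0<s_1<\dots<s_M\le2\pi$ and an output $z$ such that $g-z$ is constant on each *piece* $[0,s_1),[s_1,s_2),\dots,[s_M,2\pi]$. Fix $0<h<2\lambda$. A record is *admissible* if

- **(F1)** $|z(t)|\le\lambda$ for all $t$;
- **(F2)** $g$ has oscillation at least $h$ on each $[s_j,s_{j+1}]$.

Condition (F2) excludes chatter, as hysteresis does in a circuit. The fold heights and times are otherwise arbitrary.

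The samples are $y[k]=z(t_k)$. *Cell* $k$ is the interval $(t_k,t_{k+1}]$. Its *flag* $b[k]$ is $1$ if it contains a folding instant and $0$ otherwise. A cell with flag $0$ is *clean*, and on a clean cell
$$\Delta y[k]=\Delta\gamma[k].\tag{1}$$

**Jitter.** A *jittered converter* assigns to each $g\in\mathcal G$ a random admissible record with the following property, for some $\eta>0$.

- **(F3)** $y[0]$ has a density. Conditionally on $y[0],\dots,y[k]$ and $b[0],\dots,b[k-1]$, the event $\{b[k]=1,\ y[k+1]\in B\}$ has probability at most $|B|/\eta$ for every Borel set $B$.

For example, let the circuit fold whenever $|z|$ reaches $\lambda$. Let it start at, and reset to, random levels in $[-\lambda+h,\lambda-h]$ whose conditional densities are at most $1/\eta_0$. In a folded cell, $y[k+1]$ is the last reset level plus an increment of $g$. A fold can be the last one only if $g$ oscillates by at most $2\lambda$ on the rest of the cell, and this is decided before its reset level is drawn.

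On that part of the cell, either $g$ is monotone and has variation at most $2\lambda$, or $g'$ vanishes somewhere and the variation is at most $AP^2T^2$. A union bound over these folds gives (F3) with
$$\eta=\frac{\eta_0}{1+\max\{2\lambda,\pi^2A/L^2\}/h}.$$
In particular, $\eta\ge c\eta_0$ when $L\ge\sqrt\rho$.

### A. Recovery Approach

We first show that enough clean cells exist, and then show how to find them.

An *$N$-run* is an interval $(t_k,t_{k+N}]$. It is clean if it contains no fold. When counting clean runs, we extend the folding instants periodically and add artificial folds at the multiples of $2\pi$. Every clean run is then a translate of a clean run inside the observed period.

**Lemma 1.** *Let $I$ be a closed interval with $|I|\le2\pi$ on which $|g'|\le s$. In any admissible record, the number of clean $N$-runs in $I$ is at least*
$$\Big(1-\frac{NsT}{h}\Big)\frac{|I|}{T}-5N.$$

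*Proof.* At least $|I|/T-N-1$ runs lie in $I$. Without its left endpoint, $I$ contains at most one artificial fold, which cuts it into at most two parts. By (F2), these parts contain at most $2+s|I|/h$ true folds. Each fold lies in $N$ runs. ∎

We therefore need to know how often $g'$ must be small. One reason for it to be small is the spectral gap. Put $a=1/(8P)$.

**Lemma 2** (A local Sturm–Hurwitz bound). *Let $u\in\mathcal T$ with $\|u\|\le1$, and let $0<\varepsilon\le1$. Let $q$ be an even integer with $2^q\ge16/\varepsilon$, and put $R=2\cdot10^4q/Q$. Every closed interval of length $2R$ contains more than $q/8$ points, at mutual distance at least $a$, at which $|u|\le\varepsilon/2$.*

*Proof.* Translate the interval to $[-R,R]$, and note that $q\ge4$. Mark each box $[ja,(j+1)a]$ that contains a point of $[-R,R]$ where $|u|\le\varepsilon/2$. It suffices to show that more than $q/4$ boxes are marked, since we can then keep those with $j$ even or those with $j$ odd.

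Suppose that at most $q/4$ boxes are marked, and let $Z$ be their union. Put $d=Q/(2q)$, so that $dR=10^4$. The sign of $u$ is constant on each component of $[-R,R]\setminus Z$, and different components are separated by marked boxes. Hence we can choose exponents $e_\xi\in\{1,2\}$, one for each centre $\xi$ of a marked box, so that
$$S(t)=\pm\prod_\xi\big(d(t-\xi)\big)^{e_\xi}$$
has the sign of $u$ on $[-R,R]\setminus Z$. Its degree is at most $q/2$. Define
$$\varphi(t)=u(t)S(t)\Big(\frac{\sin dt}{dt}\Big)^q.$$
The factor multiplying $u$ is integrable and has type $Q/2$. By the Paley–Wiener theorem, $\int\varphi=0$.

The function $\varphi$ has type at most $2P$ and vanishes in every marked box. Therefore
$$\int_Z|\varphi|\le a\|\varphi'\|_1\le\tfrac14\|\varphi\|_1.$$
The negative part of $\varphi$ has mass $\frac12\|\varphi\|_1$ and is supported in $Z\cup\{|t|>R\}$. For $|t|>R$ we have $|t-\xi|\le3|t|$. It follows that
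$$\|\varphi\|_1\le4\int_{|t|>R}|\varphi|\le\frac8d\int_{10^4}^\infty(3x)^{q/2}x^{-q}\,dx\le\frac8d\,3^{q/2}10^{-q}.\tag{2}$$

Since $|Z|\le qa/4\le1/d$, there is a set $\Xi\subset[-1/d,1/d]\setminus Z$ of measure $1/d$. The mean of $\log|d(t-\xi)|$ over such a set is smallest for an interval centred at $\xi$, where it equals $-\log(2e)$. Jensen's inequality gives
$$\|\varphi\|_1\ge\int_\Xi|\varphi|\ge\frac{\varepsilon}{2d}(\sin1)^q(2e)^{-q/2}.$$
Together with (2), this yields
$$\varepsilon\le16\Big(\frac{\sqrt{6e}}{10\sin1}\Big)^q<16\cdot2^{-q},$$
a contradiction. ∎

A second reason is that a bounded signal cannot stay steep without turning, and a bandlimited signal cannot turn abruptly.

**Lemma 3.** *For $g\in\mathcal G$ and $0<\varepsilon\le1$, the subset $U=\{|g'|\le\varepsilon AP\}$ of the circle satisfies*
$$|U|\ge c\,(\varepsilon^2+\varepsilon Q/P).$$

*Proof.* We may assume that $U$ is not the whole circle. Consider the arcs between consecutive zeros of $g'$ that are not contained in $U$, and let $n$ be their number. On each arc $\int|g'|\le2A$, so the part outside $U$ has length at most $2/(\varepsilon P)$. Since $\|g''\|\le AP^2$, each arc has two disjoint end segments of length $\varepsilon/P$ inside $U$. Thus
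$$2\pi-|U|\le\frac{2n}{\varepsilon P}\le\frac{|U|}{\varepsilon^2},$$
which gives $|U|\ge\pi\varepsilon^2$.

Next apply Lemma 2 to $u=g'/(AP)$. The open intervals of length $\varepsilon a$ centred at the resulting points are disjoint, and $|u|\le\varepsilon$ on them. They cover measure at least $q\varepsilon a/8$ of an interval of length $2R+a$. Letting $q\to\infty$ and using periodicity gives $|U|\ge c\varepsilon Q/P$. ∎

**Proposition 4.** *If $L\ge C_NL_\star$, every admissible record of every $g\in\mathcal G$ has at least $4P+1$ clean $N$-runs.*

*Proof.* Take
$$\varepsilon=\min\Big\{1,\frac{hL}{2\pi NA}\Big\},\qquad\text{so that}\qquad\varepsilon AP\le\frac{h}{2NT}.\tag{3}$$
The set $U$ has at most $4P$ components, because $(g')^2-(\varepsilon AP)^2$ has at most $4P$ zeros. By Lemmas 1 and 3, the number of clean runs is at least
$$\frac{|U|}{2T}-20NP\ \ge\ P\Big(c_N\min\Big\{L,\ \frac{L^3}{\rho^2}+\frac{L^2Q}{\rho P}\Big\}-20N\Big).$$
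Since $L_\star\ge1$, this exceeds $5P$ when $L/L_\star$ is large enough. ∎

On a clean run, $|\Delta^Ny[k]|\le A(\pi/L)^N$. Jitter makes it unlikely that a run containing a fold passes this test. Call an index $0\le k\le K-N$ a *false alarm at level $\vartheta$* if $|\Delta^Ny[k]|\le\vartheta$ although one of $b[k],\dots,b[k+N-1]$ equals $1$.

**Lemma 5.** *For a jittered converter and any integer $r\ge1$, the probability of more than $N(r-1)$ false alarms at level $\vartheta$ is at most $\binom Kr(2N\vartheta/\eta)^r$.*

*Proof.* The number $\Delta^Ny[k]$ is a combination of $\Delta y[k],\dots,\Delta y[k+N-1]$ with nonzero integer coefficients. Let $j$ be the last folded cell of the run. The later increments are given by (1). A false alarm therefore confines $y[j+1]$ to an interval of length at most $2\vartheta$, determined by $g$, $k$ and $y[0],\dots,y[j]$.

Let $B_j$ be the union of these intervals over the at most $N$ possible values of $k$. By (F3), the event $\{b[j]=1,\ y[j+1]\in B_j\}$ has conditional probability at most $2N\vartheta/\eta$. Each such event accounts for at most $N$ false alarms. Successive conditioning and a union bound over sets of $r$ cells finish the proof. ∎

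The remaining false alarms can be removed by Prony's method. Put $\omega_k=e^{it_k}$. For a set $\mathcal K$ of cells and $k\in\mathcal K$, define
$$\nu_k=\omega_k^P\prod_{l\in\mathcal K\setminus\{k\}}(\omega_k-\omega_l)^{-1}\ne0.$$
A divided difference on $|\mathcal K|$ nodes annihilates polynomials of degree at most $|\mathcal K|-2$. Every trigonometric polynomial $v$ of degree at most $P$ therefore satisfies
$$\sum_{k\in\mathcal K}\nu_k\,v(t_k)\,\omega_k^n=0,\qquad0\le n\le|\mathcal K|-2P-2.\tag{4}$$
This applies to $v(t)=g(t+T)-g(t)$, whose samples are $\Delta\gamma[k]$. We can now state the recovery guarantee.

**Theorem 2** (Recovery with uncalibrated folds). *Let $g\in\mathcal G$, and let the samples be noiseless.*

*(a) Suppose $L\ge CL_\star$. A decoder depending only on $P$ and $K$ recovers $g$ with probability one from the samples of any jittered converter. If the flags are given, $g$ can be recovered from every admissible record.*

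*(b) Suppose $N\ge1$ and $L\ge C_NL_\star$. For any jittered converter, Algorithm 1 returns $g$ with probability at least*
$$1-\Big(\frac{4eN^2\pi^NA}{\eta L^{N-1}}\Big)^{P/N}.$$

For $N=4$, the failure probability is at most $\big(C\lambda/(\eta\sqrt\rho)\big)^{P/4}$.

*Proof.* (a) Proposition 4 with $N=1$ gives at least $2P+2$ clean cells. By (1), their increments determine $v$. Then $\hat g_p=\hat v_p/(e^{ipT}-1)$ determines $g$. This settles the case with flags.

Without flags, search for $2P+2$ cells whose increments lie on a trigonometric polynomial of degree at most $P$. Such a set exists, and its increments satisfy (4) with $n=0$. If it contains a folded cell, let $j$ be the last one. The relation then leaves at most one value for $y[j+1]$, determined by $g$ and the earlier samples. This has probability zero by (F3). There are finitely many choices of the set and of $j$, so almost surely every set found consists of clean cells.

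(b) Put $\vartheta=A(\pi/L)^N$. By Proposition 4, all $4P+1$ indices selected in Step 2 satisfy $|\Delta^Ny[k]|\le\vartheta$. A selected index with $\Delta y[k]\ne\Delta\gamma[k]$ is therefore a false alarm. By (4), the moments in Step 3 equal
$$\mu_n=\sum_{k\in\mathcal K}\nu_k\big(\Delta y[k]-\Delta\gamma[k]\big)\omega_k^n,\qquad0\le n<2P.$$
If there are at most $P$ false alarms, this is a sum of at most $P$ exponentials. Prony's method finds their nodes, and Steps 5 and 6 return $g$.

Apply Lemma 5 with $r=\lfloor P/N\rfloor+1$. Since $\binom Kr\le(eK/r)^r\le(2eNL)^r$, the failure probability is at most the $r$-th power of the bracket in (b). If that bracket exceeds one, there is nothing to prove. Otherwise the claim follows from $r>P/N$. ∎

### B. Summary of Recovery Algorithm

The algorithm keeps only the smoothest part of the data and applies Prony's method there. It uses $O(NK+K\log K+P^3)$ exact arithmetic operations and comparisons. It needs none of $\lambda$, $h$, $A$, $\eta$ or $M$.

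**Algorithm 1: Screened Prony Recovery.**

*Input:* $y[0],\dots,y[K]$, the degree $P$, and an order $N$.

1. Compute $\Delta y$ and $\Delta^Ny$.
2. Let $\mathcal K$ consist of the $4P+1$ indices with the smallest $|\Delta^Ny[k]|$.
3. Compute $\mu_n=\sum_{k\in\mathcal K}\nu_k\,\Delta y[k]\,\omega_k^n$ for $0\le n<2P$.
4. Find the shortest annihilating filter of $(\mu_n)$. Delete each $k$ for which $\omega_k$ is a root.
5. Fit a trigonometric polynomial $v$ of degree at most $P$ to the remaining points $(t_k,\Delta y[k])$.
6. Return the Fourier coefficients $\hat v_p/(e^{ipT}-1)$, $1\le|p|\le P$.

## III. Optimality of the Sampling Rate

The hardest signals are triangle waves with sharpened corners. Their ramps are steep enough to force a fold in every cell. Their corners have curvature of the largest order that the bandwidth allows. Write $Z_n=(\pi/n)\mathbb Z$.

**Lemma 6.** *For integers $H\ge8$ and $Q\le n\le P$, there is $g\in\mathcal T$ with $\|g\|<A$ and*
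$$|g'(t)|\ge\min\{\sigma,\ \kappa\operatorname{dist}(t,Z_n)\},\qquad\sigma=\frac2\pi\Big(1-\frac6H\Big)An,\qquad\kappa=\frac{AP^2}{80H^3}.$$

*Proof.* If $n>P/H$, take $g=\frac A2\cos nt$, for which $|g'(t)|\ge(An^2/\pi)\operatorname{dist}(t,Z_n)$.

Otherwise put $D=\lfloor P/(Hn)\rfloor\ge P/(2Hn)$. Let $V$ be the Fejér mean of $\operatorname{sgn}\sin x$ formed with the kernel of degree $HD-1$. Then $|V|\le1$. Also $V\ge0$ on $[0,\pi]$, as follows by adding the Fejér–Jackson inequality $\sum_{j\le m}\sin(jx)/j\ge0$ [19] at $x$ and at $\pi-x$. The normalized Fejér kernel has mass at most $\pi/(HDx)$ outside $[-x,x]$. Hence $V(x)\ge1-4/H$ for $\pi/(2D)\le x\le\pi/2$.

Define
$$Y(x)=D^2\sin x\Big(\frac{\sin Dx}{D\sin x}\Big)^4,\qquad W=V+Y/H.$$
On $[0,\pi/(2D)]$ we have $Y(x)\ge(2/\pi)^5D^2x\ge D^2x/10$. Moreover,
$$\int_0^\pi Y\le2D^2\int_0^\infty\min\Big\{x,\frac{(\pi/2)^3}{D^4x^3}\Big\}\,dx=2(\pi/2)^{3/2}<4.$$
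The function $W$ is a combination of odd sine harmonics of degree at most $HD$, and it is nonnegative on $[0,\pi]$. By symmetry,
$$|W(x)|\ge\min\Big\{1-\frac4H,\ \frac{D^2}{10H}\operatorname{dist}(x,\pi\mathbb Z)\Big\}.$$
Its zero-mean primitive $G$ satisfies $\|G\|=\frac12\int_0^\pi W\le\pi/2+2/H$. The function $g(t)=A\,G(nt)/(\pi/2+3/H)$ has frequencies between $n$ and $nHD\le P$ and satisfies the stated bounds. ∎

**Theorem 3** (Converse). *There is an absolute constant $c>0$ with the following property. If $L\le cL_\star$, then $\mathcal G$ contains a nonempty open subset $\mathcal O$ of $\mathcal T$ such that, for every jittered converter and every Borel decoder $\Psi$,*
$$\Pr\{\Psi(y,b)=g\}=0\quad\text{for almost every }g\in\mathcal O.$$

*Proof.* Call a cell *quiet* if $g$ oscillates by at most $2\lambda$ on its closure. By (F1), every clean cell is quiet.

*Step 1: an open set of signals with at most $P$ quiet cells.* If $K\le P$, any signal will do. Otherwise use Lemma 6 with $H=8$ and
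$$n=\max\{Q,\lfloor12K/\rho\rfloor+1\}\le Q+24PL/\rho.$$
For $c<1/24$ we have $n\le P$. Also $\sigma=An/(2\pi)>12\lambda/T$. The set $E=\{|g'|\le12\lambda/T\}$ therefore has measure at most $48n\lambda/(\kappa T)$ per period.

Since $K>n$, the interior of a cell contains at most two points of $Z_n$. So $g$ has at most three monotone parts on a cell, and its variation on a quiet cell is at most $6\lambda$. At least half of every quiet cell thus lies in $E$. The number of quiet cells is at most
$$\frac{2|E|}{T}\le\frac{96n\lambda}{\kappa T^2}\le C_0P\Big(\frac{L^2Q}{\rho P}+\frac{L^3}{\rho^2}\Big)\le C_0(c^2+c^3)P,$$
where $C_0$ is absolute. For small $c$ this is at most $P$. A cell that is not quiet stays so under small perturbations of $g$. This gives the set $\mathcal O$.

*Step 2: the folded cells do not permit exact recovery.* Fix a flag pattern $\mathbf b$ whose set $F$ of clean cells has at most $P$ elements. Let $\mathbf x$ list $y[0]$ and the samples $y[k+1]$ with $k\notin F$. By (F3) and induction on $k$, the law of $\mathbf x$ on the event $\{b=\mathbf b\}$ is absolutely continuous for every $g$.

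On this event, $y$ is a fixed linear function of $\mathbf x$ and of $\Lambda g=(\Delta\gamma[k])_{k\in F}$. Let $\mathcal S$ be the Borel set of pairs $(g,\mathbf x)$ for which $\Psi$, applied to these data, returns $g$.

For fixed $\mathbf x$, the section of $\mathcal S$ meets each coset of $\ker\Lambda$ at most once. This kernel is nontrivial because $\dim\mathcal T>P$, so the section has measure zero. By Fubini's theorem, for almost every $g$ the set of successful $\mathbf x$ has measure zero, and hence probability zero. Only finitely many patterns can occur for $g\in\mathcal O$, and all are of the type considered. ∎

The following construction will be used in two remarks and in the noise analysis.

**Reference and Shifted Records.** Let $h\le h'<2\lambda$. The *reference record* of $g$ folds whenever the oscillation since the previous fold, or since time $0$, reaches $h'$. Its output is centred on each piece, so $|z|\le h'/2$. By the mean value theorem,
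$$\text{every clean cell contains a point where }|g'|<h'/T.\tag{5}$$
Given $f\in\mathcal T$, choose a point $t^\circ$ in each piece, taking a sampling point whenever the piece contains one. The *shifted record* of $g+f$ has the same folding instants and has output $z+f-f(t^\circ)$ on each piece. It is admissible provided that, on every piece,
$$|f-f(t^\circ)|\le\tau:=\tfrac12\min\{h'-h,\ 2\lambda-h'\}.\tag{6}$$

**The Worst-Case Ambiguity Is Large.** If $L\le cL_\star$, two signals at distance at least $c\lambda L$ have admissible records with identical samples and flags. To see this, take $g$ from Step 1 with $A/2$ in place of $A$, and use its reference record with $h'=\lambda+h/2$. Choose $f\ne0$ in $\mathcal T$ whose increments vanish on the clean cells. Then $|f-f(t^\circ)|\le T\|f'\|$ on each piece. Scale $f$ until either $T\|f'\|=\tau$ or $\|f\|=A/2$, whichever happens first. The shifted record is admissible and has the same data, while $\|f\|\ge\min\{\tau L/\pi,A/2\}\ge c\lambda L$.

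**Jitter or Flags Are Needed.** With neither, the linear rate of Theorem 1 cannot be improved in general. Suppose $h\le2\lambda/3$ and $12<L\le\pi A/(2h)$. Take the reference records of $A\cos Pt$ and $A\sin Pt$ with $h'=h$. By (5), their clean cells contain points with $|\sin Pt|<\frac12$ and $|\cos Pt|<\frac12$, respectively. Such points are more than $2T$ apart, so no sampling point is an endpoint of clean cells of both records.

Let $y$ follow the first record at the endpoints of its clean cells, and the second record elsewhere. Each record can be made to produce $y$ by shifting its pieces with a single sample by at most $h$. This preserves (F1), so the two tones cannot be distinguished from the samples.

## IV. Reconstruction from Noisy Samples

Suppose that we observe the flags and samples $\tilde y$ with $|\tilde y[k]-y[k]|\le\delta$. We measure the error of an estimate $\tilde g$ by $\|\tilde g'-g'\|/P$, which has the units of amplitude. Let $\mathcal E(\delta)$ be the infimum over decoders of the worst-case error over $\mathcal G$, admissible records and noise. The *optimal noise gain* is
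$$\Gamma=\sup_{\delta>0}\mathcal E(\delta)/\delta.$$

For the upper bounds, choose $\tilde g\in\mathcal T$ to minimize the largest misfit between its increments and $\Delta\tilde y$ on the clean cells. This is a linear program. Put $f=\tilde g-g$ and $v(t)=f(t+T)-f(t)$. The true signal has misfit at most $2\delta$. For $L\ge\pi$, Taylor's formula and Bernstein's inequality give $\|v\|\ge T\|f'\|/2$. Therefore
$$|v(t_k)|\le4\delta\ \text{ for every clean cell }k,\qquad\|f'\|/P\le L\|v\|.\tag{7}$$
The next lemma bounds $\|v\|$ by values at clustered points.

**Lemma 7.** *Let $v$ be a trigonometric polynomial of degree at most $P$ with $|v(x_0)|=\|v\|$. Let $x_1,\dots,x_n$ be distinct real points with $0<|x_j-x_0|<R$, and suppose that*
$$\sum_{j=1}^n\log\frac{R}{|x_j-x_0|}\ge\frac{2PR}{\pi}+1.\tag{8}$$
*Then*
$$\|v\|\le\sum_{j=1}^n|v(x_j)|\prod_{0\le i\le n,\ i\ne j}\frac{2R}{|x_i-x_j|}.\tag{9}$$

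*Proof.* Take $x_0=0$. Let $\psi$ be analytic in $|\zeta|<R$ with boundary values $\operatorname{Re}\psi=P|\operatorname{Im}\zeta|$. These values are Lipschitz, so $\psi$ is continuous on the closed disc. We have $\operatorname{Re}\psi\ge0$ and $\operatorname{Re}\psi(0)=2PR/\pi$. Put
$$B(\zeta)=\prod_{j=1}^n\frac{R(\zeta-x_j)}{R^2-x_j\zeta}.$$
On the circle, $|ve^{-\psi}/B|\le\|v\|$. The residue theorem applied to $ve^{-\psi}/(\zeta B)$ gives
$$\frac{e^{-2PR/\pi}}{|B(0)|}\|v\|\le\|v\|+\sum_{j=1}^n\frac{|v(x_j)|}{|x_j||B'(x_j)|}.$$
By (8), the left side is at least $2\|v\|$. Finally,
$$|B'(x_j)|\ge\frac1R\prod_{1\le i\le n,\ i\ne j}\frac{|x_i-x_j|}{2R},$$
which gives (9). ∎

Let $X=2A/(hL)$. This is the number of Nyquist intervals spanned by a ramp from $-A$ to $A$ that rises by $h$ per cell.

**Theorem 4** (Noise gain).

*(a) At every sampling rate, $\Gamma\ge\rho$.*

*(b) Let $\rho\to\infty$ with $h/\lambda$ fixed. Suppose that $Q\le P\rho^{-1/3}$, $L/\rho^{2/3}\to\infty$ and $L\le\rho/\log\rho$. Then*
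$$\log\Gamma=(2+o(1))\,X\log X.$$

*(c) Let $\beta>0$. If $Q\ge\beta P$ and $L\ge C_\beta\sqrt\rho$, then $\Gamma\le L^{C_\beta}$.*

*(d) Suppose $Q\ge\beta P$ and $L\ge C_{\beta,N}\sqrt\rho$, with $A$ and $\delta$ known. For each $g\in\mathcal G$ and each jittered converter, screening followed by a linear program achieves error at most $L^{C_\beta}\delta$ without flags, with probability at least*
$$1-\frac{2NK}{\eta}\big(A(\pi/L)^N+2^{N+1}\delta\big).$$

*Proof.* The lower bounds use one observation. If two records have the same flags and their samples differ by at most $2\delta$, then the midpoint data are consistent with both. So $\mathcal E(\delta)$ is at least half the distance between the two signals in the error norm.

**(a)** Take the reference record of $A\cos Pt$ with $h'>h$. Multiply both signal and output by $1-2\delta/\lambda$. For small $\delta$ the result is admissible. The samples move by at most $2\delta$, and the distance between the signals is $2\rho\delta$.

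**(b), upper bound.** The hypotheses imply $X\ge\log\rho$ and $L/X^2\to\infty$. Fix $0<\alpha\le1$ and put
$$\ell=\frac{(1+\alpha)\pi X}{P},\qquad w=\frac{\alpha}{2\pi PX},\qquad m=\lceil(1+\alpha)^5X\rceil.$$
Every interval of length $\ell$ contains a point $\xi$ with
$$|g'(\xi)|\le2A/\ell\le(1-\alpha/2)h/T.$$
Since $AP^2w=\alpha h/(4T)$, we have $|g'|\le(1-\alpha/4)h/T$ on $[\xi-w,\xi+w]$. By Lemma 1, this interval contains at least $\alpha w/(2T)-5$ clean cells. This number is of order $L/X$, so it eventually exceeds any multiple of $m$. We can therefore select a cluster of $m$ left endpoints of clean cells with spacing at least $c_\alpha w/m$.

Choose $J=J(\alpha)$ with $\log(J^J/J!)\ge J/(1+\alpha)$. Starting from a maximum point $x_0$ of $|v|$, choose $J$ such points $\xi$ on each side, with successive distances in $[\alpha\ell,(1+\alpha)\ell]$. Take a cluster at each. Eventually $w\le\alpha\ell/4$, so the $i$-th cluster on either side is at distance less than $i(1+\alpha)^2\ell$ from $x_0$.

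Set $R=J(1+\alpha)^2\ell$. The left side of (8) is at least
$$2m\log(J^J/J!)\ge2J(1+\alpha)^4X,$$
whereas $2PR/\pi=2J(1+\alpha)^3X$. Thus (8) holds eventually.

In (9), each factor coming from $x_0$ or from another cluster is at most $C_\alpha$. Within a cluster we use
$$(j-1)!\,(m-j)!\ge(m/2e)^{m-1}.\tag{10}$$
The product of these factors is then at most $(C_\alpha R/w)^m\le(C_\alpha X^2)^m$. By (7),
$$\log\Gamma\le2m\log X+O_\alpha(X)+\log L.$$
Since $\log L\le X$ and $\alpha$ is arbitrary, the upper bound follows.

**(b), lower bound.** Fix a large integer $H$ with $h'=(1+1/H)h<2\lambda$, and put
$$n=\Big\lceil\frac{1+1/H}{1-6/H}\cdot\frac PX\Big\rceil.$$
The hypotheses give $P/(QX)\to\infty$, so eventually $Q\le n\le P$. Take $g$ from Lemma 6 together with its reference record. Here $\sigma\ge h'/T$. By (5), every clean cell lies within distance
$$w=\frac{h'}{\kappa T}+T\le\frac{C_H}{PX}$$
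of $Z_n$. In particular, $nw\le C_HX^{-2}$.

Let $m$ be the largest odd integer not exceeding $P/n$. Eventually $m\ge(1-8/H)X$. The function
$$f(t)=\delta\,(nw)^{-m}\sin^m(nt)$$
belongs to $\mathcal T$ and is bounded by $\delta$ at the endpoints of all clean cells. For small $\delta$, we have $g+f\in\mathcal G$ and (6) holds.

The shifted record leaves a sample unchanged if it is alone in its piece. Every other sample is an endpoint of a clean cell, as is the point $t^\circ$ of its piece, so it changes by at most $2\delta$. Since $\|f'\|\ge(2n/\pi)\|f\|$, we obtain
$$\Gamma\ge\frac{(nw)^{-m}}{\pi X},\qquad\log\Gamma\ge2(1-8/H)X\log X-O_H(X).$$
Now let $H\to\infty$.

**(c)** We use only the first cells of clean $N$-runs, so that the argument also serves for (d). Part (c) is the case $N=1$.

Take $\varepsilon$ from (3). If $L\ge C_{\beta,N}\sqrt\rho$, then $\varepsilon L$ exceeds any prescribed constant depending on $\beta$ and $N$. Let $q$ be the least even integer with $2^q\ge16/\varepsilon$. Then $q=O(\log L)$. Put $m=\lceil q/8\rceil$, $R_0=2\cdot10^4q/Q$ and $J=\lceil4\cdot10^5/\beta\rceil$.

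Lemma 2, applied to $g'/(AP)$, gives $m$ points within $R_0$ of a maximum point $x_0$ of $|v|$, at mutual distance at least $a$. On the interval of length $\varepsilon a/2$ centred at each of them, $|g'|\le\varepsilon AP$. By Lemma 1, each such interval contains at least $\varepsilon L/(32\pi)-5N\ge J+2$ clean runs. In each interval select $J$ of their starting points at distance at least $T$ from $x_0$.

With $R=3R_0$, every term in (8) is at least $1$, and $Jm\ge2PR/\pi+1$. So Lemma 7 applies.

In (9), the $J$ factors from $x_0$ and from the same interval are each at most $2R/T\le C_\beta qL$. Number the intervals from left to right. Points in intervals $i\ne i'$ are at least $|i-i'|a/2$ apart, so the corresponding factor is at most $C_\beta m/|i-i'|$. By (10), these factors have product at most $C_\beta^{Jm}$. Hence
$$\|v\|\le4\delta\,Jm\,(C_\beta qL)^J\,C_\beta^{Jm}\le L^{C_\beta}\delta,$$
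and (7) gives the claim.

**(d)** Keep the indices $k$ with $|\Delta^N\tilde y[k]|\le A(\pi/L)^N+2^N\delta$, and solve the linear program on these cells. Every clean run passes this test. Every index that passes satisfies $|\Delta^Ny[k]|\le A(\pi/L)^N+2^{N+1}\delta$. By Lemma 5 with $r=1$, all retained cells are clean with the stated probability. On that event the proof of (c) applies. ∎

## V. Conclusions and Take-Home Message

With jitter or flags, exact recovery from uncalibrated folds is governed by the number of cells that the signal must leave clean. This gives the oversampling law $\min\{\rho^{2/3},(\rho P/Q)^{1/2}\}$, which allows far more folds than samples.

The cost in noise depends on the spectrum. For lowpass signals, lowering the rate by a power of $\rho$ makes the worst-case gain exponential in a power of $\rho$. For a fixed band ratio, the square-root rate has polynomial gain. At every rate the gain is at least $\rho$, because unknown fold heights leave the overall scale uncertain.

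Three questions remain.

- Our constants are large and have not been optimized. The results are scaling laws, and we have not tested them on hardware.
- Theorem 3 concerns exact recovery. The best approximate accuracy under a given small jitter distribution is not determined here.
- Folds are instantaneous in our model. It would be useful to know how long their transients may last before the exponents change.

## References

[1] A. Bhandari, F. Krahmer and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, pp. 3827–3839, 2021.

[2] A. Bhandari, F. Krahmer and T. Poskitt, "Unlimited sampling from theory to practice: Fourier-Prony recovery and prototype ADC," arXiv:2105.05818, 2021.

[3] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," *IEEE Signal Process. Lett.*, vol. 26, pp. 1167–1171, 2019.

[4] Q. Zhang, J. Zhu, F. Qu, Z. Zhu and D. W. Soh, "On the identifiability from modulo measurements under DFT sensing matrix," arXiv:2401.00194.

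[5] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425, 2026.

[6] W. Yan, Z. Li, L. Gan, H. Liu and G. Li, "Difference-based recovery for modulo sampling: Tightened bounds and robustness guarantees," *IEEE Trans. Signal Process.*, vol. 74, pp. 2145–2158, 2026.

[7] D. Florescu, F. Krahmer and A. Bhandari, "The surprising benefits of hysteresis in unlimited sampling: Theory, algorithms and experiments," arXiv:2111.12675, 2021.

[8] M. Beckmann and J. Jeschke, "Generalized modulo hysteresis encoding," arXiv:2608.01270, 2026.

[9] E. Azar, S. Mulleti and Y. C. Eldar, "Unlimited sampling beyond modulo," *Appl. Comput. Harmon. Anal.*, vol. 74, 101715, 2025.

[10] S. B. Shah, S. Mulleti and Y. C. Eldar, "Compressed sensing based residual recovery algorithms and hardware for modulo sampling," arXiv:2412.12724, 2024.

[11] N. I. Bernardo, S. B. Shah and Y. C. Eldar, "Modulo sampling: Performance guarantees in the presence of quantization," *IEEE Trans. Signal Process.*, vol. 73, pp. 3829–3842, 2025.

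[12] A. A. Nair, L. Lehtomäki and I. Atzeni, "One-bit modulo fold-flag architecture for band-limited signal reconstruction," arXiv:2612.37491, 2026.

[13] J. K. Wolf, "Redundancy, the discrete Fourier transform, and impulse noise cancellation," *IEEE Trans. Commun.*, vol. 31, 1983.

[14] P. Abdalla, D. Freeman, J. P. G. Ramos and M. A. Taylor, "On sharp stable recovery from clipped and folded measurements," arXiv:2506.20054, 2025.

[15] A. Eremenko and D. Novikov, "Oscillation of Fourier integrals with a spectral gap," *J. Math. Pures Appl.*, vol. 83, 2004.

[16] D. L. Donoho and B. F. Logan, "Signal recovery and the large sieve," *SIAM J. Appl. Math.*, vol. 52, 1992.

[17] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, vol. 129, 2001.

[18] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[19] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.
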